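\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}
\title{Minimum Density Power Divergence Estimation under Linear Mixed Models:
A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum density power divergence estimator (MDPDE) is a robust alternative to
maximum likelihood in Linear Mixed Models (LMMs). Saraceno, Ghosh, Basu and
Agostinelli deduced its consistency and asymptotic normality from a general theorem
with seven regularity conditions. We give a short direct proof, based on one
derivative bound in standardized coordinates, Chebyshev's inequality and Lyapunov's
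central limit theorem. It covers every tuning parameter $\alpha\ge0$, unbalanced
groups of unbounded size, and every consistent sequence of roots. The original
statement omits an identifiability condition on which its proof relies, and an
example shows that it is false as printed. We prove it with that condition restored.
For bounded group sizes the same argument works under a weaker condition, which we
show to be necessary.

\bigskip\noindent\textbf{Keywords:} Asymptotic Normality, Linear Mixed Models,
Minimum Density Power Divergence Estimator.
\end{abstract}

\section{Introduction}

\textit{Linear Mixed Models} (LMMs) describe grouped observations by normal
distributions whose means and covariance matrices are linear in the unknown
parameters. For likelihood methods, consistent and asymptotically normal roots were
obtained by \citet{Miller1977} and, under asymptotic identifiability and diverging
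information, by \citet{Jiang1996}. These methods are sensitive to outliers. Robust
replacements include the S-estimators of \citet{Copt2006}, whose theory for balanced
designs is given by \citet{Lopuhaa2023}.

Another replacement minimizes the density power divergence (DPD) of
\citet{Basu1998}. Its limit theory was extended to independent, non-identically
distributed data by \citet{Ghosh2013}, under seven conditions (A1)--(A7).
\citet{Saraceno2020}, referred to below as SGBA, applied the minimum DPD estimator
(MDPDE) to LMMs. Their Theorem~1 asserts consistency, asymptotic normality, and
asymptotic independence of the estimated fixed effects and variance
components.\footnote{All references to SGBA concern the 2020 preprint. We have not
compared its hypotheses with those of the journal version \citep{Saraceno2024}.}
The proof has two layers: the theorem of Ghosh and Basu, and a verification of its
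conditions. These include a domination condition, two uniform integrability
conditions and a Lindeberg condition. One of these four is checked in detail,
separately for the two kinds of parameter, and the others are left as similar.
Random-intercept panels are treated by \citet{Mandal2021}, and the recent work of
\citet{Goswami2026} on LMMs again assumes (A1)--(A7). We know of no other proof of
the theorem of SGBA.

In this paper we replace both layers by a direct argument. After a group has been
standardized, its mean and covariance are still affine in the parameter. A
derivative of its loss in any direction therefore costs one factor of a single
seminorm, whichever parameters are involved (Lemma~\ref{lem:bound}). This bound takes
the place of the four conditions just mentioned. No truncation is needed, and no
derivative beyond the first has to be written out. One inequality,
\eqref{eq:key}, then gives the existence, the consistency and the limit law of the
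roots.

The tools are classical. We locate a root inside a sphere in the manner of
\citet{Cramer1946}, normalize by a matrix square root as in \citet{Fahrmeir1985},
use leverages as in \citet{Huber1973}, and bound a variance from below by the
Cauchy--Schwarz argument of \citet{Godambe1960}. The standardized matrices are
familiar from likelihood theory; see \citet{Ekvall2025}.

One correction to the statement cannot be avoided. SGBA use the eigenvalue bound in
(A4), and derive it from an assumption that bounds eigenvalues for the fixed effects
only. Their assumptions in fact admit designs with no consistent sequence of roots.
We therefore state the eigenvalue bound as a hypothesis, which keeps every case
reached by their argument. For bounded group sizes we obtain their conclusions in
\emph{every} case in which they are true.

Section~\ref{sec:mdpde} recalls the estimator. Section~\ref{sec:lmm} contains the
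theorem and two examples, and Section~\ref{sec:concl} concludes. The proofs are in
the Supplementary Material that follows.

\section{The MDPDE for non-homogeneous observations}
\label{sec:mdpde}

Let $Y_1,\dots,Y_n$ be independent, with model densities $f_i(\cdot;\vartheta)$ and
scores $u_i=\nabla\ln f_i$, the gradient being taken in $\vartheta$. For $\alpha>0$
the loss of the $i$-th observation is
\[
h_i(\vartheta)=\frac1{1+\alpha}\int f_i(y;\vartheta)^{1+\alpha}dy
-\frac1\alpha f_i(Y_i;\vartheta)^\alpha ,
\]
and for $\alpha=0$ it is $h_i(\vartheta)=-\ln f_i(Y_i;\vartheta)$. The DPD objective
function is $(1+\alpha)n^{-1}\sum_ih_i$. For all $\alpha\ge0$ the estimating
equations are
\begin{equation}\label{eq:ee}
\sum_{i=1}^n\nabla h_i(\vartheta)=0,\qquad
\nabla h_i(\vartheta)=\int u_if_i^{1+\alpha}dy
-u_i(Y_i;\vartheta)f_i(Y_i;\vartheta)^\alpha .
\end{equation}
As usual, a \emph{consistent sequence of roots} is a sequence of random vectors that
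converges in probability to the true parameter and solves \eqref{eq:ee} with
probability tending to one.

\section{The MDPDE under Linear Mixed Models}
\label{sec:lmm}

In an LMM with $r$ random factors, the response vectors of the groups are
independent and
\[
Y_i\sim N_{n_i}(X_i\beta,V_i),\qquad V_i=\sum_{j=0}^r\sigma_j^2U_{ij},\qquad
U_{i0}=I,\quad U_{ij}=Z_{ij}Z_{ij}^\top\ \ (j\ge1).
\]
The sizes $n_i$ and the known matrices $X_i$ and $Z_{ij}$ do not depend on $n$. The
true parameter $\theta=(\beta^\top,\sigma_0^2,\dots,\sigma_r^2)^\top$ lies in
$\Theta=\mathbb R^k\times(0,\infty)^{r+1}$, and $d=k+r+1$. Thus $\theta$ is an
interior point, as condition (A2) in SGBA also requires. We write $\vartheta$ for a
variable point of $\Theta$; expectations and the matrices $V_i$ always refer to
$\theta$. The symbol $|\cdot|$ applied to a matrix is its determinant, and
$\|\cdot\|$ is the Euclidean or operator norm.

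\subsection{Asymptotic distribution}

For $a\ge0$ put $\eta_{ia}=(2\pi)^{-n_ia/2}|V_i|^{-a/2}$. Let $J_i(a)$ be the block
diagonal $d\times d$ matrix with upper block
$\eta_{ia}(1+a)^{-n_i/2-1}X_i^\top V_i^{-1}X_i$ and lower block
\[
\frac{\eta_{ia}}{4(1+a)^{n_i/2+2}}
\Big[a^2\Tr(V_i^{-1}U_{ij})\Tr(V_i^{-1}U_{il})
+2\Tr(V_i^{-1}U_{ij}V_i^{-1}U_{il})\Big]_{j,l=0}^r .
\]
Let $\xi_i$ consist of $k$ zeros followed by the numbers
$\frac12\alpha\eta_{i\alpha}(1+\alpha)^{-n_i/2-1}\Tr(V_i^{-1}U_{ij})$,
$j=0,\dots,r$. The normalizing matrices of SGBA are
\[
\Psi_n=\frac1n\sum_{i=1}^nJ_i(\alpha),\qquad
\Omega_n=\frac1n\sum_{i=1}^n\big(J_i(2\alpha)-\xi_i\xi_i^\top\big).
\]
Both are block diagonal. In their notation, the upper $k\times k$ blocks of
$n\Psi_n$ and $n\Omega_n$ are $X'^\top X'$ and $X^{*\top}X^*$.

SGBA make four assumptions. (MM1) bounds the eigenvalues of $X'^\top X'/n$ away from
zero and requires design matrices of full rank. (MM2) bounds the columns of
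$V_i^{-1/2}X_i$ uniformly, together with some averages of cubic expressions in their
entries. (MM3) bounds $|V_i|$ away from zero and infinity, and bounds the averages of
products of traces containing at most three factors $V_i^{-1}U_{ij}$ in all. (MM4)
bounds $n^{-1}(X^{*\top}X^*)^{-1}X_i^\top V_i^{-1}X_i$. We use only three
consequences:
\begin{enumerate}[label=(B\arabic*)]
\item $\sup_i\|V_i^{-1/2}X_i\|<\infty$;
\item $0<\inf_i|V_i|\le\sup_i|V_i|<\infty$;
\item $\sum_{i\le n}n_i^3=O(n)$.
\end{enumerate}
The first two are contained in (MM2) and (MM3). The third follows from (MM3) on
cubing the identity $n_i=\sum_j\sigma_j^2\Tr(V_i^{-1}U_{ij})$.

Let $\lambda_n$ be the smallest eigenvalue of $\Psi_n$. Identifiability enters through
either of the following conditions:
\begin{enumerate}[label=(I\arabic*)]
\item $\liminf_n\lambda_n>0$;
\item $\sup_in_i<\infty$ and $n\lambda_n\to\infty$.
\end{enumerate}
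Condition (I1) is implied by (A4), which the proof in SGBA uses.

\begin{theorem}\label{thm:main}
Fix $\alpha\ge0$. Assume (B1)--(B3), as is the case under (MM1)--(MM4), and either
(I1) or (I2). Then the following hold as $n\to\infty$.
\begin{itemize}
\item[(i)] Equations \eqref{eq:ee} have a consistent sequence of roots
$\hat\theta_n=(\hat\beta^\top,\hat\sigma_0^2,\dots,\hat\sigma_r^2)^\top$.
\item[(ii)] For every such sequence, after standardization, $\hat\beta$ is
asymptotically independent of $(\hat\sigma_0^2,\dots,\hat\sigma_r^2)$ and of each
$\hat\sigma_j^2$.
\item[(iii)] For every such sequence,
\[
\zeta_n=\Omega_n^{-1/2}\Psi_n\sqrt n\,(\hat\theta_n-\theta)
\Rightarrow N_d(0,I).
\]
In particular,
$(X^{*\top}X^*)^{-1/2}(X'^\top X')(\hat\beta-\beta)\Rightarrow N_k(0,I)$.
\end{itemize}
\end{theorem}

The proof occupies Sections~\ref{sm:lemmas} and~\ref{sm:proof}. The next result,
proved in Section~\ref{sm:nec}, is not needed for it. It shows that a condition on
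$\lambda_n$ is indispensable and that, for bounded group sizes, (I2) cannot be
weakened.

\begin{proposition}\label{prop:nec}
Fix $\alpha\ge0$.
\begin{itemize}
\item[(a)] Assume (B1), (B2) and $\sup_in_i<\infty$. If some consistent sequence
$\hat\theta_n$ satisfies $\zeta_n\Rightarrow N_d(0,I)$, then $n\lambda_n\to\infty$.
\item[(b)] There is an LMM satisfying (MM1)--(MM4) for which \eqref{eq:ee} has no
consistent sequence of roots.
\end{itemize}
\end{proposition}

\subsection{Two Particular Examples of the LMM}

Suppose first that $n_i=p$ and $Z_{ij}=Z_j$ for all $i$. The lower block of $\Psi_n$
is then constant. By \eqref{eq:form} below, it is positive definite exactly when
$I,Z_1Z_1^\top,\dots,Z_rZ_r^\top$ are linearly independent, that is, when the variance
components are identifiable (for $\alpha=0$ see \citealp[Theorem~1]{Ekvall2025}).
For identifiable balanced models (MM1) therefore does imply (I1), and the statement
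of SGBA holds as printed.

Next let $k=r=1$, $n_i=2$ and
\begin{equation}\label{eq:example}
X_i=(1,1)^\top,\qquad Z_{i1}=(\tau_i,0)^\top,\qquad 0<\tau_i\le1,\qquad
\theta=(0,1,1)^\top .
\end{equation}
The design matrices are bounded and of full rank, and $V_i=\mathrm{diag}(1+\tau_i^2,1)$
lies between $I$ and $2I$. Hence (MM1)--(MM4) hold. By \eqref{eq:form}, the quadratic
form of $n\Psi_n$ at $(b,s_0,s_1)$ lies between two positive constant multiples of
$nb^2+ns_0^2+s_1^2\sum_{i\le n}\tau_i^4$. The conclusions of
Theorem~\ref{thm:main} thus hold if and only if $\sum_i\tau_i^4=\infty$.

\section{Conclusions}
\label{sec:concl}

The limit theory of the MDPDE in an LMM follows from one derivative bound and the
mean and variance of a Gaussian quadratic form. Assumption (MM4) and most of (MM2)
and (MM3) are not needed, whereas information about the variance components is. For
bounded group sizes the exact requirement is $n\lambda_n\to\infty$. For unbounded
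group sizes we have shown that the eigenvalue bound used by SGBA suffices, and we do
not claim that it is necessary.

\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{SM--\arabic{section}}
\renewcommand{\theHsection}{SM.\arabic{section}}

Below, $C$ denotes finite constants that do not depend on $i$ or $n$, and
$\partial_\delta$ is the derivative along $\delta\in\mathbb R^d$. We use Lyapunov's
theorem in this form: if, for each $n$, the random vectors $x_{n1},\dots,x_{nn}$ in
$\mathbb R^d$ are independent and centered, $\Var\sum_ix_{ni}=I$ and
$\sum_i\E\|x_{ni}\|^3\to0$, then $\sum_ix_{ni}\Rightarrow N_d(0,I)$.

\section{Standardized coordinates}
\label{sm:lemmas}

This section uses only (B1) and (B2). Put
$e_i=V_i^{-1/2}(Y_i-X_i\beta)\sim N_{n_i}(0,I)$. For
$\delta=(b^\top,s_0,\dots,s_r)^\top$ define
\[
m_i(\delta)=V_i^{-1/2}X_ib,\qquad
A_i(\delta)=\sum_{j=0}^rs_jV_i^{-1/2}U_{ij}V_i^{-1/2},
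\]
and the seminorm $\|\delta\|_i=n_i\big(\|m_i(\delta)\|+\|A_i(\delta)\|\big)$. Since
$0\le\sigma_j^2U_{ij}\le V_i$, the matrix multiplying $s_j$ has norm at most
$\sigma_j^{-2}$. With (B1) this gives
\begin{equation}\label{eq:norm}
\|\delta\|_i\le Cn_i\|\delta\| .
\end{equation}
We can therefore fix a closed ball $\mathcal N\subset\Theta$, centered at $\theta$, on
which $m=m_i(\vartheta-\theta)$ and $A=A_i(\vartheta-\theta)$ have norm at most $1/2$
for all $i$. For $\vartheta\in\mathcal N$,
\begin{equation}\label{eq:density}
f_i(Y_i;\vartheta)=(2\pi)^{-n_i/2}|V_i|^{-1/2}|R|^{1/2}\exp(-z^\top Rz/2),
\quad R=(I+A)^{-1},\quad z=e_i-m .
\end{equation}
Here $0<R\le2I$, so that $f_i\le\pi^{-n_i/2}|V_i|^{-1/2}\le C$.

\begin{lemma}\label{lem:bound}
There are random variables $K_i\ge0$ with $\E K_i^3\le C$ such that, for $\nu=1,2,3$
and all $\delta_1,\dots,\delta_\nu\in\mathbb R^d$,
\[
\sup_{\vartheta\in\mathcal N}
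\big|\partial_{\delta_1}\cdots\partial_{\delta_\nu}h_i(\vartheta)\big|
\le K_i\,\|\delta_1\|_i\cdots\|\delta_\nu\|_i .
\]
\end{lemma}

\begin{proof}
We have
\[
\partial_\delta\ln|R|=-\Tr(RA_i(\delta)),\qquad
\partial_\delta R=-RA_i(\delta)R,\qquad
\partial_\delta z=-m_i(\delta).
\]
By the product rule, $\partial_{\delta_1}\cdots\partial_{\delta_\nu}$ turns $\ln|R|$
into a sum of boundedly many traces, and $z^\top Rz$ into a sum of boundedly many
bilinear forms. In each term, each $\delta_l$ occurs exactly once, as a factor
$m_i(\delta_l)$ or $A_i(\delta_l)$, of norm at most $\|\delta_l\|_i/n_i$. The other
factors are at most four copies of $R$ and, in the bilinear forms, at most two copies
of $z$. A trace is at most $n_i$ times the norm, and $\|z\|\le\|e_i\|+1/2$. Both
derivatives are therefore bounded in absolute value by
\[
C\,(n_i+\|e_i\|^2)\prod_{l=1}^\nu\frac{\|\delta_l\|_i}{n_i}
\le CM_i\prod_{l=1}^\nu\|\delta_l\|_i,\qquad M_i=1+\|e_i\|^2/n_i .
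\]
This bounds the derivatives of $\ln f_i$, which is the case $\alpha=0$.

For $\alpha>0$, a derivative of $f_i^\alpha=\exp(\alpha\ln f_i)$ equals $f_i^\alpha$
times a sum, over the partitions of $\{\delta_1,\dots,\delta_\nu\}$, of products of
derivatives of $\alpha\ln f_i$. As $f_i\le C$, it is bounded by
$CM_i^3\prod_l\|\delta_l\|_i$. The same argument, with the quadratic form omitted,
applies to $\int f_i^{1+\alpha}=(1+\alpha)^{-n_i/2}\eta_{i\alpha}|R|^{\alpha/2}$.
Take $K_i=CM_i^3$. By Jensen's inequality, $\E M_i^9\le\E(1+\chi_1^2)^9<\infty$.
\end{proof}

\begin{lemma}\label{lem:moments}
At $\vartheta=\theta$,
\[
\E\nabla h_i=0,\qquad
\Var\,\nabla h_i=J_i(2\alpha)-\xi_i\xi_i^\top,\qquad
\E\nabla^2h_i=-\E[\nabla h_i\,u_i^\top]=J_i(\alpha).
\]
\end{lemma}

\begin{proof}
Write now $m=m_i(\delta)$ and $A=A_i(\delta)$. By \eqref{eq:density},
\[
\delta^\top u_i=m^\top e_i+\tfrac12(e_i^\top Ae_i-\Tr A).
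\]
The function $f_i^{1+a}$ is $\eta_{ia}(1+a)^{-n_i/2}$ times the density under which
$e_i\sim N(0,I/(1+a))$. Under that law $\delta^\top u_i$ has mean
$-\frac12a\Tr A/(1+a)$ and variance $\|m\|^2/(1+a)+\frac12\Tr(A^2)/(1+a)^2$. Hence
$\int u_if_i^{1+\alpha}=-\xi_i$ and
\begin{equation}\label{eq:form}
\int(\delta^\top u_i)^2f_i^{1+a}
=\frac{\eta_{ia}}{(1+a)^{n_i/2}}
\left[\frac{\|m\|^2}{1+a}+\frac{2\Tr(A^2)+a^2(\Tr A)^2}{4(1+a)^2}\right]
=\delta^\top J_i(a)\delta .
\end{equation}
Since $\nabla h_i=-\xi_i-u_if_i^\alpha$ and $\E u_i=0$, only the Hessian remains. By
\eqref{eq:ee},
\[
\E\nabla h_i(\vartheta)=\int u_i(y;\vartheta)f_i(y;\vartheta)^\alpha
\big(f_i(y;\vartheta)-f_i(y;\theta)\big)dy .
\]
Differentiating under the integral signs, as the Gaussian tails permit, gives
$\E\nabla^2h_i(\theta)=\int u_iu_i^\top f_i^{1+\alpha}=J_i(\alpha)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
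\label{sm:proof}

For large $n$ the matrix $D_n=(n\Psi_n)^{-1/2}$ exists, and
$\|D_n\|=(n\lambda_n)^{-1/2}\to0$. Let $v_1,\dots,v_d$ be its columns, and put
\[
Q_n(t)=\sum_{i=1}^nh_i(\theta+D_nt),\qquad S_n=-\nabla Q_n(0),\qquad
\ell_i=\max_j\|v_j\|_i .
\]
Differentiation in $t_j$ is differentiation along $v_j$, so it costs a factor $\ell_i$
in Lemma~\ref{lem:bound}.

\medskip\noindent\textbf{Step 1: the leverages $\ell_i$.} We claim that
\begin{equation}\label{eq:lev}
\sum_{i=1}^nn_i\ell_i^2\le C,\qquad\sum_{i=1}^n\ell_i^3\to0 .
\end{equation}
By \eqref{eq:norm}, $\ell_i\le Cn_i\|D_n\|$, so the first claim implies the second.
Under (I1) the first sum is at most $C\sum_in_i^3/(n\lambda_n)\le C$, by (B3). If the
$n_i$ are bounded, then \eqref{eq:form} and (B2) give
$\|\delta\|_i^2\le C\delta^\top J_i(\alpha)\delta$, and the first sum is at most
$C\sum_jv_j^\top(n\Psi_n)v_j=Cd$.

\medskip\noindent\textbf{Step 2: the gradient at zero.} Let
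$L_n=D_n\sum_iu_i(Y_i;\theta)$. Both $S_n$ and $L_n$ are sums of independent centered
vectors. By Lemma~\ref{lem:bound}, applied with $\alpha$ and with $0$, their $i$-th
summands have second moment at most $C\ell_i^2$ and third absolute moment at most
$C\ell_i^3$. In particular $\E\|S_n\|^2\le C$ and $\E\|L_n\|^2\le C$. By
Lemma~\ref{lem:moments},
\[
\E[S_nL_n^\top]=I,\qquad W_n:=\Var\,S_n=\Psi_n^{-1/2}\Omega_n\Psi_n^{-1/2}.
\]
For a unit vector $t$, the Cauchy--Schwarz inequality gives
\[
1=\big(\E[t^\top S_n\,t^\top L_n]\big)^2\le C\,t^\top W_nt .
\]
So $\Omega_n$ is invertible, and $G_n=\Omega_n^{-1/2}\Psi_n^{1/2}$ is bounded because
$G_n^\top G_n=W_n^{-1}$. As $\Var(G_nS_n)=I$, Lyapunov's theorem and \eqref{eq:lev}
yield
\begin{equation}\label{eq:clt}
G_nS_n\Rightarrow N_d(0,I).
\end{equation}

\medskip\noindent\textbf{Step 3: linearization.} The matrix $\nabla^2Q_n(0)$ has mean
$I$ by Lemma~\ref{lem:moments}. Its entries have variance at most
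$C\sum_i\ell_i^4\to0$, by Lemma~\ref{lem:bound} and \eqref{eq:lev}. Hence
$\Delta_n=\|\nabla^2Q_n(0)-I\|=o_P(1)$. For $\theta+D_nt\in\mathcal N$, apply
Lemma~\ref{lem:bound} to the directions $v_j$, $v_l$, $D_nt$, and use
\eqref{eq:norm} for the last of them:
\[
\|\nabla^2Q_n(t)-\nabla^2Q_n(0)\|\le T_n\|D_nt\|,\qquad
T_n=C\sum_{i=1}^nK_in_i\ell_i^2 .
\]
Here $T_n=O_P(1)$, since $\E T_n\le C$ by \eqref{eq:lev}. Integrating along the
segment from $0$ to $t$, we obtain, for all such $t$ at once,
\begin{equation}\label{eq:key}
\|\nabla Q_n(t)-(t-S_n)\|\le\big(\Delta_n+T_n\|D_nt\|\big)\|t\| .
\end{equation}

\medskip\noindent\textbf{Step 4: the roots.} Let $\rho_n=\|D_n\|^{-1/2}\to\infty$. On
the ball $\|t\|\le\rho_n$ we have $\|D_nt\|\le1/\rho_n$. For large $n$,
\eqref{eq:key} thus gives, everywhere on its boundary,
\[
t^\top\nabla Q_n(t)\ge\rho_n^2\Big(1-\Delta_n-\frac{T_n+\|S_n\|}{\rho_n}\Big).
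\]
The right side is positive with probability tending to one. On that event a minimizer
$t_n$ of $Q_n$ over the ball (the lexicographically first, say) is interior, so
$\theta+D_nt_n$ solves \eqref{eq:ee}. It lies within $1/\rho_n$ of $\theta$, which
proves (i).

Now let $\hat\theta_n=\theta+D_n\hat t_n$ be any consistent sequence of roots. With
probability tending to one, \eqref{eq:key} gives
$\|\hat t_n-S_n\|\le o_P(1)\|\hat t_n\|$. Since $S_n=O_P(1)$, it follows that
$\hat t_n=S_n+o_P(1)$. Therefore
\[
\zeta_n=G_n\hat t_n=G_nS_n+o_P(1)\Rightarrow N_d(0,I)
\]
by \eqref{eq:clt}. As $\Psi_n$ and $\Omega_n$ are block diagonal, the first $k$
coordinates of $\zeta_n$ are $(X^{*\top}X^*)^{-1/2}(X'^\top X')(\hat\beta-\beta)$.
This proves (iii).

The remaining coordinates $\zeta_n^{(2)}$ are the standardized vector of variance
estimates, and the two blocks are independent in the limit. A single standardized
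$\hat\sigma_j^2$ equals $w_n^\top\zeta_n^{(2)}$ for a non-random unit vector $w_n$.
Passing to subsequences along which $w_n$ converges shows that its joint limit with
the first block is $N_{k+1}(0,I)$. This proves (ii). \qed

\section{Proof of Proposition \ref{prop:nec}}
\label{sm:nec}

(a) The definition of $\zeta_n$ presupposes that $\Omega_n$ is invertible for large
$n$. Then so is $\Psi_n$, because $f_i\le C$ and \eqref{eq:form} give
$\Omega_n\le C\Psi_n$. For bounded $n_i$, this invertibility is all that was used to
prove the first bound in \eqref{eq:lev} and $\|G_n\|\le C$. Put
$P_n=n^{-1/2}\Psi_n^{-1}\Omega_n^{1/2}$, and let $w_n$ be a unit right singular vector
for its largest singular value. Then
\[
\|\hat\theta_n-\theta\|=\|P_n\zeta_n\|\ge\|P_n\|\,|w_n^\top\zeta_n|,\qquad
w_n^\top\zeta_n\Rightarrow N(0,1).
\]
Consistency forces $P_n\to0$. Hence $D_n=P_nG_n\to0$, that is, $n\lambda_n\to\infty$.

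\medskip\noindent
(b) Take \eqref{eq:example} with $\tau_i=2^{-i}$, and let $\delta=(0,0,1)^\top$, so
that $\|\delta\|_i\le2\cdot4^{-i}$. The function
$F_n=\sum_{i\le n}\partial_\delta h_i$ vanishes at every root. At a root
$\hat\theta_n\in\mathcal N$, Lemma~\ref{lem:bound} and \eqref{eq:norm} give
\[
|F_n(\theta)|\le C\|\hat\theta_n-\theta\|\sum_{i\ge1}4^{-i}K_i ,
\]
and the series has finite mean. A consistent sequence of roots would thus force
$F_n(\theta)\to0$ in probability. But $F_n(\theta)$ is a sum of independent terms, so
the modulus of its characteristic function is at most that of its first term. With
$e_{11}$ the first coordinate of $e_1$, this term is a constant minus
$\frac1{10}(e_{11}^2-1)f_1(Y_1;\theta)^\alpha$. It is non-degenerate, so its
characteristic function has modulus less than one at some point. At that point the
characteristic function of $F_n(\theta)$ cannot tend to one, a contradiction. \qed

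\end{document}
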